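# THE GAUSSIAN LIMIT FOR STATISTICAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*(a proof of the theorem of von Mises and Garti by comparison of areas)*

## The Gaussian limit for statistical functions

R. von Mises showed in 1936[1] that the central limit theorem extends from sums to a large class of smooth functions of the empirical distribution. In a thesis presented at Istanbul, Y. Garti[2] carried the result over to observations with several components. The statement is roughly the following.

Take $n$ independent random vectors, not necessarily with the same law. Let $S_n$ be their empirical distribution and $V_n$ the mean of their distributions, and let $f$ be a twice differentiable function of a distribution. Suppose that the first derivative of $f$ gives rise to a sum obeying the central limit theorem, and that the second derivative is dominated by a suitable weighted integral of $(S_n-V_n)^2$. Then, for an explicit constant $H_n$, the probability that

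$$H_n\left[f\{S_n\}-f\{V_n\}\right]\le u$$

tends, uniformly in $u$, to

$$\phi(u)=\frac1{\sqrt\pi}\int_{-\infty}^u e^{-t^2}\,dt .$$

Following von Mises, Garti replaces $f$ by its linear part and bounds the mean error by formulas first stated for discrete distributions. A lemma quoted from the 1936 memoir then transfers the limit law from the linear part to $f$, at each fixed $u$. The shortest version of this argument known to me is the one supplied by the textbook method.[3] After the bound on the mean error it has three stages:

1. Markov's inequality gives convergence in probability.
2. Slutsky's lemma transfers the limit. Its usual proof introduces a threshold and takes two successive limits.
3. Pólya's theorem gives uniformity. Its usual proof introduces a finite subdivision and takes two more limits.

Later work obtains optimal rates by Stein-type methods,[4] or uses martingales to treat other smoothness hypotheses,[5] with considerably longer proofs.

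The purpose of this note is to replace all three stages by one elementary inequality. Because a distribution function is monotone, a deviation from $\phi$ at a single point forces a whole triangle between the two graphs. The area between the graphs, in turn, is controlled by the mean error. The complete proof then consists of three inequalities at fixed $n$, numbered (1), (2), (3), and one application of bounded convergence. It has no auxiliary parameter, and it uses no theorem on convergence in law beyond what the hypotheses assume. It also gives an explicit bound, and it covers continuous and arithmetic distributions together.

The gain is confined to this passage from the mean error to the uniform limit. The linearization and the estimates (2) and (3) are those of von Mises and Garti, and I only prove them directly. Inequality (1) is a weighted variant of a known comparison between the Kolmogorov and Wasserstein distances.[6]

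One correction is needed. The thesis illustrates its second hypothesis by a moment criterion which is false with the exponent printed there. Section 4.4 gives the correct criterion and a counterexample to the printed one.

---

[1] R. von Mises, Les lois de probabilité pour les fonctions statistiques, *Ann. Inst. H. Poincaré* 6 (1936), 185–212. I rely on Garti's account of this memoir.

[2] Y. Garti, *Les lois de probabilité pour les fonctions statistiques (cas de collectifs à plusieurs dimensions)*, arXiv:2107.07390, Theorem 5.2.

[3] R. J. Serfling, *Approximation Theorems of Mathematical Statistics*, Wiley, 1980. See Chapter 6 for von Mises's method and Chapter 1 for the theorems of Slutsky and Pólya.

[4] I. Pinelis and R. Molzon, *Optimal-order bounds on the rate of convergence to normality in the multivariate delta method*, arXiv:0906.0177.

[5] B. Jourdain and A. Tse, arXiv:2002.01458, for identical laws; R. Flenghi and B. Jourdain, *Central limit theorem over non-linear functionals of empirical measures: beyond the iid setting*, arXiv:2204.06482.

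[6] N. Ross, *Fundamentals of Stein's method*, arXiv:1109.1880, Proposition 1.2, where it is proved by smoothing. The triangle argument and the bound $\int|P-Q|\,dv\le E|A-B|$, both adapted in §. 1, are also classical.

---

**Definitions**

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^k$, with arbitrary distribution functions $V_1',V_2',\dots$ (as in the thesis, these accents do not denote derivatives). Inequalities between vectors are understood componentwise. For $x\in\mathbb R^k$ put

$$S_n(x)=\frac1n\sum_{\nu=1}^n \mathbf 1_{X_\nu\le x},\qquad V_n(x)=\frac1n\sum_{\nu=1}^n V_\nu'(x),\qquad T_n=S_n-V_n .$$

A *statistical function* is a real function $f\{V\}$ on a convex set $J$ of distribution functions on $\mathbb R^k$. In speaking of the law of $f\{S_n\}$ we take it, as usual, to be measurable. Integrals without limits extend over the whole space.

## §. 1. A preliminary lemma on areas

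**1.1. Lemma.** *Let $A$ and $B$ be real random variables on the same probability space, with distribution functions $P$ and $Q$. For every $u$,*

$$\frac12\left[P(u)-\phi(u)\right]^2\le\int|Q-\phi|\,d\phi+\frac1{\sqrt\pi}\,E|A-B| .\tag{1}$$

**1.2. *Proof.*** Put $p=P(u)$. If $\phi(u)\le\phi(v)\le p$, then $v\ge u$, and so

$$P(v)-\phi(v)\ge p-\phi(v)\ge0 .$$

If $p\le\phi(v)\le\phi(u)$, these inequalities are reversed. In either case the substitution $y=\phi(v)$ gives

$$\int|P-\phi|\,d\phi\ \ge\ \int_{\phi(u)}^{p}(p-y)\,dy=\frac12\left[p-\phi(u)\right]^2 .$$

On the other hand, $\mathbf 1_{A\le v}$ and $\mathbf 1_{B\le v}$ differ only for $v$ in an interval of length $|A-B|$, and $\phi'\le1/\sqrt\pi$. By Tonelli's theorem,

$$\int|P-Q|\,d\phi\ \le\ E\int\left|\mathbf 1_{A\le v}-\mathbf 1_{B\le v}\right|d\phi(v)\ \le\ \frac1{\sqrt\pi}\,E|A-B| .$$

Since $|P-\phi|\le|Q-\phi|+|P-Q|$, this proves (1). ∎

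## §. 2. A formula for independent trials

For fixed $x$, $nT_n(x)$ is a sum of $n$ independent centred indicators. Their variances add, and $p(1-p)$ is concave in $p$. Hence

$$E\,T_n(x)^2=\frac1{n^2}\sum_{\nu=1}^nV_\nu'(x)\left[1-V_\nu'(x)\right]\le\frac1nV_n(x)\left[1-V_n(x)\right].$$

Integrating against any measurable $\psi\ge0$, we get

$$E\int\psi\,T_n^2\,dx\le\frac{I_n}{n},\qquad\text{where}\quad I_n=\int\psi\,V_n(1-V_n)\,dx .\tag{2}$$

## §. 3. Differentiable statistical functions

**3.1. Derivatives.** We keep the definition of von Mises and Garti. The function $f$ is *twice differentiable in $J$* if there are kernels $f'\{U,y\}$ and $f''\{U,y,z\}$ such that, for all $U,W\in J$, the function $G(t)=f\{U+t(W-U)\}$ on $[0,1]$ has at $t=0$ the derivatives

$$G'(0)=\int f'\{U,y\}\,d(W-U)(y),$$

$$G''(0)=\iint f''\{U,y,z\}\,d(W-U)(y)\,d(W-U)(z).$$

**3.2. Taylor's inequality.** Let $f$ be twice differentiable in $J$, let $V_n,S_n\in J$, and put $F(t)=f\{V_n+tT_n\}$. At the point $U=V_n+\vartheta T_n$, apply the definition with $W=S_n$ and with $W=V_n$. Then $W-U=cT_n$ and $G(t)=F(\vartheta+ct)$, with $c=1-\vartheta$ and $c=-\vartheta$ respectively. Dividing by $c$, and then by $c^2$, we find the same derivatives from the right and from the left:

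$$F'(\vartheta)=\int f'\{U,y\}\,dT_n(y),\qquad F''(\vartheta)=\iint f''\{U,y,z\}\,dT_n(y)\,dT_n(z).$$

At $\vartheta=0$ and $\vartheta=1$ only the side with $c\ne0$ is needed. Thus $F$ is twice differentiable on $[0,1]$, and Taylor's formula in one variable gives

$$\left|f\{S_n\}-f\{V_n\}-\int f'\{V_n,y\}\,dT_n(y)\right|\le\frac12\sup_{U\in J}\left|\iint f''\{U,y,z\}\,dT_n(y)\,dT_n(z)\right|.\tag{3}$$

## §. 4. The general theorem

**4.1.** Write

$$Y_{n\nu}=f'\{V_n,X_\nu\},\qquad s_n^2=\sum_{\nu=1}^n\operatorname{Var}Y_{n\nu},\qquad H_n=\frac{n}{s_n\sqrt2}.$$

The normalized statistic and its linear part are

$$A_n=H_n\left[f\{S_n\}-f\{V_n\}\right],$$

$$B_n=H_n\int f'\{V_n,y\}\,dT_n(y)=\frac1{s_n\sqrt2}\sum_{\nu=1}^n\left(Y_{n\nu}-EY_{n\nu}\right).$$

Let $P_n$ and $Q_n$ be their distribution functions.

### 4.2. Theorem (von Mises, Garti)

*Let $X_1,X_2,\dots$ be independent, and suppose that the following conditions hold for $n$ large enough.*

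1) *$f$ is twice differentiable in a convex set $J$ which contains $V_n$ and every possible $S_n$.*

2) *The classical limit theorem applies to the first derivative: $0<s_n<\infty$, and $Q_n(u)\to\phi(u)$ for each $u$.*

3) *There is a measurable $\psi\ge0$ such that, for every $U\in J$ and every possible $S_n$,*

$$\left|\iint f''\{U,y,z\}\,dT_n(y)\,dT_n(z)\right|\le\int\psi\,T_n^2\,dx,$$

*and such that*

$$\frac{I_n}{s_n}=\frac1{s_n}\int\psi\,V_n(1-V_n)\,dx\longrightarrow0 .$$

*Then $P_n(u)\to\phi(u)$ uniformly in $u$. More precisely, for $n$ large enough,*

$$\sup_u\left[P_n(u)-\phi(u)\right]^2\le2\int|Q_n-\phi|\,d\phi+\frac1{\sqrt{2\pi}}\,\frac{I_n}{s_n}.\tag{4}$$

### 4.3. *Proof*

By (3), condition 3 and (2),

$$E|A_n-B_n|\le\frac{H_n}2\,E\int\psi\,T_n^2\,dx\le\frac{I_n}{2\sqrt2\,s_n}.$$

Substituting in (1) gives (4). The first term on the right of (4) tends to zero by condition 2 and bounded convergence, since $d\phi$ has total mass one. The second tends to zero by condition 3. ∎

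The proof is complete. What follows relates the statement to the wording of the thesis and draws one consequence.

### 4.4. *Remarks on the conditions*

**1.** The thesis assumes the $V_\nu'$ continuous, which we have not needed. It joins the two parts of condition 3 by a verb of implication, but its proof (§ 5.3.3) uses both as assumptions, and I have stated them so. Its second hypothesis asks for any conditions sufficient for the classical theorem. Condition 2 is the conclusion of that theorem, so it includes every such choice.

**2.** One such choice is Lyapunov's theorem.[7] It states that if, for each $n$, the variables $Y_{n1},\dots,Y_{nn}$ are independent with total variance $s_n^2\in(0,\infty)$, and if for some $\varepsilon>0$

$$\frac1{s_n^{2+\varepsilon}}\sum_{\nu=1}^nC_{n\nu}\to0,\qquad C_{n\nu}=E\left|Y_{n\nu}-EY_{n\nu}\right|^{2+\varepsilon},$$

then $\sum_\nu(Y_{n\nu}-EY_{n\nu})/s_n$ converges in law to the standard normal distribution. Condition 2 therefore holds when the $C_{n\nu}$ are uniformly bounded and

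$$s_n\big/n^{1/(2+\varepsilon)}\to\infty .$$

**3.** The thesis prints this criterion with $s_n^2$ in place of $s_n$. This is presumably a misprint, since the following example shows that it is not sufficient.

Take $k=1$, $f\{V\}=\int x\,dV$ on the distributions with bounded support, and $\psi(x)=e^{-x^2}$. Condition 1 holds, and so does condition 3 once $s_n\to\infty$. Put $q=2+\varepsilon$, $n_j=j!$ and $D_1=0$. For $j\ge2$ and $n_{j-1}<\nu\le n_j$, let $D_\nu$ take each of the values $\pm n_j^{1/q}$ with probability $1/(2n_j)$, and the value $0$ otherwise. Let $X_\nu=D_\nu+Z_\nu$, where $Z_\nu$ is uniform on $[-2^{-\nu},2^{-\nu}]$ and all the $D_\nu,Z_\nu$ are independent.

The $X_\nu$ are centred and have continuous distributions. Moreover $E|X_\nu|^q\le2^q$, and

$$s_{n_j}^2=\sum_{i=2}^j\left(1-\frac1i\right)n_i^{2/q}+O(1)\sim n_j^{2/q}.$$

For $n_j\le n<n_{j+1}$ it follows that

$$s_n^2/n^{1/q}\ge s_{n_j}^2/n_{j+1}^{1/q}\sim\left(j!/(j+1)\right)^{1/q}\to\infty ,$$

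so the printed criterion is met.

However, all the $D_\nu$ with $n_{j-1}<\nu\le n_j$ vanish with probability at least $(1-1/n_j)^{n_j-1}\ge1/e$. The remaining terms of $X_1+\dots+X_{n_j}$ have total variance $s_{n_{j-1}}^2+O(1)=o(s_{n_j}^2)$. By Chebyshev's inequality,

$$\liminf_{j\to\infty}\ \Pr\left(|A_{n_j}|\le\delta\right)\ge1/e\qquad\text{for every }\delta>0 .$$

Hence $P_n$ does not tend to $\phi$.

### 4.5. *Case of arithmetic distributions*

The thesis has a separate theorem (§ 3.2) for trials with finitely many outcomes. Since we have not assumed continuity, it is a special case of Theorem 4.2.

Label the outcomes $1,\dots,l$, regarded as points of the line, and put $p'_{\nu\lambda}=\Pr(X_\nu=\lambda)$. Then $J$ is the simplex of probability vectors, and $f$ is an ordinary function of the $l$ frequencies. Write $f_\lambda$ for its $\lambda$-th partial derivative at the point corresponding to $V_n$.

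*Suppose that $f$ has continuous bounded derivatives of the first two orders on the simplex. Suppose also that there are indices $\alpha\ne\beta$ and a number $\eta>0$ such that, for all $n>n_0$,*

$$p'_{n\alpha}>\eta,\qquad p'_{n\beta}>\eta,\qquad|f_\alpha-f_\beta|>\eta .$$

*Then $P_n\to\phi$ uniformly.*

Indeed, condition 1 holds with the partial derivatives as kernels. For $n_0<\nu\le n$,

$$\operatorname{Var}Y_{n\nu}=\sum_{\lambda<\mu}p'_{\nu\lambda}\,p'_{\nu\mu}\,(f_\lambda-f_\mu)^2\ge\eta^4 .$$

Thus $s_n^2\ge(n-n_0)\eta^4$. As the $Y_{n\nu}$ are uniformly bounded, Remark 2 gives condition 2.

Finally, let $K$ bound the second derivatives in absolute value. The function $T_n$ vanishes outside $[1,l)$ and is constant on each $[\lambda,\lambda+1)$. By the Cauchy–Schwarz inequality,

$$\left|\iint f''\,dT_n\,dT_n\right|\le K\left(\sum_{\lambda=1}^l\left|T_n(\lambda)-T_n(\lambda-1)\right|\right)^2\le4Kl\int T_n^2\,dx .$$

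With $\psi=4Kl$ we have $I_n\le Kl^2$. Hence $I_n/s_n\to0$, and condition 3 holds. ∎

---

[7] P. Billingsley, *Probability and Measure*, 3rd edition, Wiley, 1995, Theorem 27.3.
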